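\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{On the Smallest Regularization in Concentration Bounds\\ for the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for kernel methods compare the empirical operator $L_k^D$ of a sample with the integral operator $L_k$ through the norm of $(L_k^D+\lambda)^{-s}(L_k+\lambda)^s$. For the Gaussian kernel on a cube, Dommel and Pichler assert that this norm stays bounded for $s=1$, even if $\lambda$ decays faster than every power of the sample size $n$.

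We disprove this assertion and determine the necessary and sufficient sample size, up to constant factors, for every power $s>0$ and every dimension $d$. With $\N(\lambda)$ the effective dimension, it is $\N(\lambda)^{3/2}$ for $s<1/2$ and $\N(\lambda)^2$ for $s=1/2$. For $s>1/2$ it is $\operatorname{trace}L_k(L_k+\lambda)^{-2s}$. Thus the bound for $s=1$ already fails at $\lambda=1/n$ if $d\ge2$, while all powers below $1/2$ remain bounded far beyond the range of matrix concentration inequalities.

\medskip\noindent\textbf{Keywords:} kernel methods $\cdot$ Gaussian kernel $\cdot$ operator concentration $\cdot$ lower bounds
\end{abstract}

\section{Introduction}

This paper asks how small the regularization parameter of a kernel method can be before the sample ceases to represent the design distribution. Let $k(x,y)=e^{-\sigma|x-y|^2}$ be the Gaussian kernel on a $d$-dimensional cube $\X$, with reproducing kernel Hilbert space $\Hk$. Let $x_1,\dots,x_n$ be drawn independently from a distribution $P$ whose density is bounded above and away from zero. On $\Hk$ consider
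\[
L_kf=\int_\X f(x)k(x,\cdot)\,P(dx),\qquad L_k^Df=\frac1n\sum_{i=1}^nf(x_i)k(x_i,\cdot),
\]
and
\begin{equation}\label{eq:Q}
Q_s\coloneqq\bigl\|(L_k^D+\lambda)^{-s}(L_k+\lambda)^s\bigr\|=\sup_{f\ne0}\frac{\|(L_k+\lambda)^sf\|_k}{\|(L_k^D+\lambda)^sf\|_k}.
\end{equation}
The case $s=1/2$ compares the $L^2$-norm with its empirical version. Smaller powers do the same for the norms between $L^2$ and $\Hk$, and larger powers occur when the regression function is smoother than $\Hk$ requires.

One of the main results of Dommel and Pichler \cite[Proposition~4.1]{DP} states that $Q_1\le2$ with high probability for $\lambda$ as small as $\exp(-n^{1/(2d+1)})$. We show that this is false, and we find the exact range for every power. Write $\mu_1\ge\mu_2\ge\dots$ for the eigenvalues of $L_k$ and $\N(\lambda)=\sum_\ell\mu_\ell/(\mu_\ell+\lambda)$. Then $Q_s$ is bounded in probability if and only if $n$ is at least of the order
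\begin{equation}\label{eq:ns}
n_s(\lambda)\coloneqq\begin{cases}
\N(\lambda)^{3/2}&\text{if }0<s<1/2,\\[2pt]
\N(\lambda)^{2}&\text{if }s=1/2,\\[2pt]
\M_s(\lambda)\coloneqq\sum_\ell\mu_\ell(\mu_\ell+\lambda)^{-2s}&\text{if }s>1/2.
\end{cases}
\end{equation}
Superpolynomially small regularization is therefore possible precisely for $s\le1/2$, and there it can be smaller than proposed in \cite{DP}.

The threshold jumps on both sides of $s=1/2$. Most of the work concerns the exponent $3/2$. If $n\ll\N(\lambda)^2$, the sample misses functions concentrated at the corners of the cube, and $Q_{1/2}$ is exponentially large. The smaller powers are insensitive to these functions. They break down only when the undersampled corners are large enough to affect a wave that runs along a diagonal of the cube.

\paragraph{Related literature.}
For $s=1/2$, the operator Bernstein inequality gives the sufficient condition $n\gtrsim\N_\infty(\lambda)\ln\N(\lambda)$, see \cite{FS} and also \cite{RCR15}. Here $\N_\infty$ is the maximal leverage, which is of order $\N(\lambda)^2$ in our setting. Smaller powers are usually reduced to this case by the Cordes inequality $Q_s\le Q_{1/2}^{2s}$, as in \cite{RCR13}; this cannot give a threshold below $\N(\lambda)^2$. For $s=1$, the best sufficient condition we know is $n\lambda\gtrsim\N(\lambda)$, see \cite{BK,GLZ,LGZ}. For $d\ge2$, the threshold \eqref{eq:ns} is smaller by the factor $\ln\lambda^{-1}$. We know of no earlier matching lower bounds for these operator products.

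The case $s=1/2$ is close to the stability of polynomial least squares. Cohen, Davenport and Leviatan \cite{CDL} show that quadratic oversampling suffices up to a logarithm. Univariate lower bounds are due to Coppersmith and Rivlin \cite{CR} for equispaced points and to Xu and Zhang \cite{XZ} for random points. Rakhmanov \cite{Rak} proves that the instability for equispaced points is confined to the ends of the interval. A trace of the exponent $3/2$ is visible in the classical polynomials orthogonal on $n$ equispaced points \cite[\S2.8]{Sz}. Their squared monic norms differ from those of the Legendre polynomials by the factor $\prod_{i\le j}(1-i^2/n^2)$.

Our sampling lemma combines the local use of Bernstein and Remez inequalities, as in Kovrijkine \cite{Kov}, with the small ball method of Koltchinskii and Mendelson \cite{KM}. The description of $\Hk$ by weighted polynomials is standard \cite{SC,KS}, and factorial eigenvalue decay goes back to Widom \cite{Wid}. The logarithmic bound on the eigenfunctions that we need for $s>1/2$ is due to \cite[Section~3]{DP}.

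\paragraph{Outline of the paper.}
Section~\ref{sec:poly} treats sampling and interpolation of polynomials at random points. Section~\ref{sec:gauss} expresses the norms in \eqref{eq:Q} by Chebyshev coefficients and constructs the diagonal wave. Section~\ref{sec:main} proves the thresholds, and Section~\ref{sec:sum} summarizes. Two proofs are deferred to the appendix.

\section{Polynomials at random points}\label{sec:poly}

An affine change of variables only rescales $\sigma$, so we take $\X=[-1,1]^d$. Positive constants $c$ and $C$ may change from line to line. They depend only on $d$, $\sigma$, $P$ and the power under consideration, and $\asymp$ means equality up to such constants. We write $O_P(1)$ for a sequence bounded in probability.

Let $\|q\|_n^2=\frac1n\sum_iq(x_i)^2$ and $\|q\|_B=\sup_B|q|$. The degree of a polynomial is its total degree, while $\Pi_R$ denotes the polynomials of degree at most $R$ in each variable. We use three known inequalities. Let $q\neq0$ have degree at most $b$, where $b>0$, and let $B$ be a cube. By Brudnyi and Ganzburg \cite{BG},
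\begin{equation}\label{eq:remez}
\bigl|\{x\in B\colon|q(x)|\le t^b\|q\|_B\}\bigr|\le4dt\,|B|,\qquad t>0.
\end{equation}
If $B'$ arises from $B$ by a dilation with factor $t\ge1$ about a vertex, Chebyshev's growth bound along rays gives
\begin{equation}\label{eq:cheb}
\|q\|_{B'}\le(4t)^b\|q\|_B.
\end{equation}
Finally, $|\sin\vartheta|$ is a doubling weight. By Mastroianni and Totik \cite{MT}, trigonometric polynomials $U$ of degree at most $R$ therefore satisfy
\begin{equation}\label{eq:MT}
\int_{-\pi}^{\pi}\Bigl(\frac{|U|^2}{R}+\frac{|U'|^2}{R^2}|\sin\vartheta|\Bigr)d\vartheta\le C\int_{-\pi}^\pi|U|^2|\sin\vartheta|\,d\vartheta.
\end{equation}

For localization we use $G_{J,\nu}(\vartheta)\coloneqq\bigl(\frac{\sin J\vartheta}{J\sin\vartheta}\bigr)^{2\nu}$ with $J,\nu\in\mathbb N$. This is a polynomial in $\sin^2\vartheta$ of degree less than $J\nu$, and
\begin{equation}\label{eq:peak}
0\le G_{J,\nu}(\vartheta)\le\min\{1,(J\sin\vartheta)^{-2\nu}\},\qquad G_{J,\nu}(\vartheta)\ge4^{-\nu}\ \text{ for }|\vartheta|\le1/J.
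\end{equation}

\subsection{Sampling inequalities}

Put $\X_\delta\coloneqq[-\cos\delta,\cos\delta]^d$. The parameter $\Lambda$ in the next lemma trades the number of points against the size of the constant.

\begin{lem}[Local sampling]\label{lem:samp}
There is $C_0\ge1$ with the following property. Let $1\le\Lambda\le R$, $0\le\delta\le1$ and
\[
\tau\coloneqq n\Bigl(\frac\Lambda R\max\Bigl\{\delta,\frac\Lambda R\Bigr\}\Bigr)^d\ge C_0\Lambda^d.
\]
Then, with probability at least $1-CR^de^{-c\tau}$,
\begin{equation}\label{eq:samp}
\int_\X q^2dx\le e^{C\Lambda}\|q\|_n^2+2\int_{\X\setminus\X_\delta}q^2dx\qquad\text{for all }q\in\Pi_R.
\end{equation}
For $\delta=0$ the probability is at least $1-Ce^{-c\tau}$.
\end{lem}

\begin{proof}
Substitute $\cos\vartheta_i$ for the $i$th coordinate. This moves $P$ and the sample to $[0,\pi]^d$, where the density is comparable to $\prod_i\sin\vartheta_i$. Partition $[0,\pi]^d$ into congruent cubic cells of side $\eta\in[\Lambda/R,2\Lambda/R]$. Put $b=\lceil K\Lambda\rceil$, with a constant $K\ge1$ to be fixed below.

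For a cell $B$ consider the sets $\{\vartheta\in B\colon|v(\vartheta)|\ge(8d)^{-b}\|v\|_B\}$, where $v$ is an algebraic polynomial in $\vartheta$ of degree at most $b$. By \eqref{eq:remez} each of them fills at least half of $B$, so its probability is at least $4c_1P(B)$ for a constant $c_1>0$. Call $B$ \emph{good} if each of them contains at least $c_1nP(B)$ sample points.

These sets are nonnegativity sets of polynomials of degree $2b$, so their Vapnik--Chervonenkis dimension is $V\le(2b+1)^d$. For $m\ge V$ independent points, the empirical measure deviates on such a class by more than $t$ with probability at most $8(em/V)^Ve^{-mt^2/32}$ \cite[Chapters~12 and~13]{DGL}. Moreover, $B$ contains at least $nP(B)/2$ points, except with probability $e^{-nP(B)/8}$. Hence $B$ is good with probability at least $1-Ce^{-cnP(B)}$, provided that $nP(B)\ge Cb^d$.

Every cell that meets $[\delta,\pi-\delta]^d$ has $nP(B)\ge c\tau$. If $C_0$ is large in terms of $K$, all these cells are good with probability at least $1-CR^de^{-c\tau}$. For $\delta=0$, number the cells by $j_1,\dots,j_d\ge1$, counting from the nearest faces. Then $nP(B)\ge c\tau j_1\cdots j_d$, and the failure probabilities sum to at most $Ce^{-c\tau}$.

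Now let $U(\vartheta)=q(\cos\vartheta_1,\dots,\cos\vartheta_d)$. Let $v_B$ be its Taylor polynomial of degree $b-1$ at the center of $B$, and $\varepsilon_B=\|U-v_B\|_B$. In a good cell, at least $c_1nP(B)$ sample points $x_i$ satisfy $\|U\|_B\le\varepsilon_B+(8d)^b(|q(x_i)|+\varepsilon_B)$. Squaring and summing gives
\begin{equation}\label{eq:cells}
\int_{\X_\delta}q^2dx\le C(8d)^{2b}\Bigl(\|q\|_n^2+\sum_BP(B)\varepsilon_B^2\Bigr).
\end{equation}
For smooth $F$, the fundamental theorem of calculus in each variable gives
\[
\|F\|_B^2\le C\sum_{\beta\in\{0,1\}^d}\eta^{2|\beta|-d}\int_B|\partial^\beta F|^2d\vartheta .
\]
On $B$ we also have $P(B)\le C\eta^d\Lambda^d\prod_i(\sin\vartheta_i+1/R)$. Applying \eqref{eq:MT} in each variable, repeatedly, we obtain
\[
\sum_BP(B)\|\partial^\beta U\|_B^2\le C\Lambda^{3d}(CR)^{2|\beta|}\int_\X q^2dx
\]
for every multi-index $\beta$. Taylor's formula gives $\varepsilon_B\le\eta^b\sum_{|\beta|=b}\|\partial^\beta U\|_B/\beta!$, and $\sum_{|\beta|=b}1/\beta!=d^b/b!$. By Minkowski's inequality, the contribution of the $\varepsilon_B$ to \eqref{eq:cells} is at most
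\[
C\Lambda^{3d}\Bigl(\frac{(C\Lambda)^b}{b!}\Bigr)^2\int_\X q^2dx\le\Bigl(\frac CK\Bigr)^{2b}\int_\X q^2dx,
\]
with $C$ independent of $K$. Fix $K$ so that the last factor is at most $1/2$. Adding the integral over $\X\setminus\X_\delta$ to both sides of \eqref{eq:cells} then yields \eqref{eq:samp}.
\end{proof}

Three applications of the lemma give an inequality with a bounded constant, at the price of a weight. For $w\colon[-1,1]\to[0,1]$ and $a\in[1/2,1]$ we measure this price by
\begin{equation}\label{eq:Omega}
\Omega(w,a,R)\coloneqq1+R(1-a)+\int_{-a}^a\frac{\ln(1/w(t))}{\sqrt{a^2-t^2}}\,dt.
\end{equation}

\begin{prop}[Sampling with a product weight]\label{prop:weight}
Let $R=R_n\to\infty$ with $R^d=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. There are deterministic $w$ and $a$ with $\Omega(w,a,R)\le C(1+R^3n^{-2/d})$ such that, with probability tending to one,
\[
\int_\X q^2\,w^{\otimes d}\,dx\le C\|q\|_n^2\qquad\text{for all }q\in\Pi_R.
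\]
\end{prop}

\begin{proof}
Put $\delta=\max\{R^{-1/2},KRn^{-1/d}\}$ with a large constant $K$, and $\delta'=\delta\ln^2R$. Then $\delta'\to0$. Lemma~\ref{lem:samp} for the whole cube, with $\Lambda=R\delta\ge\sqrt R$, shows that with probability tending to one
\begin{equation}\label{eq:global}
\int_\X q^2dx\le e^{C_1R\delta}\|q\|_n^2,\qquad q\in\Pi_R,
\end{equation}
where $C_1$ does not depend on $K$.

For $u\in\{\delta,\delta'\}$ take $J=\lceil10/u\rceil$ and $\nu=\lceil C_1R\delta\rceil+2$. By \eqref{eq:peak}, the share of the mass of $G_{J,\nu}$ on $[-\frac\pi2,\frac\pi2]$ that lies outside $[-u,u]$ is at most
\[
Ju\,4^\nu\Bigl(\frac{\pi}{2Ju}\Bigr)^{2\nu}\le11\cdot10^{-\nu}.
\]
Convolve the normalized kernel $G_{J,\nu}$ with the indicator of $\{\operatorname{dist}(\vartheta,\pi\mathbb Z)\ge2u\}$, read the result as a polynomial in $\cos\vartheta$, and multiply over the coordinates. This gives $\chi_u\in\Pi_{C_2R}$, with an integer $C_2$ independent of $K$, such that
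\[
0\le\chi_u\le1\text{ on }\X,\qquad\chi_u\le e^{-C_1R\delta}\text{ on }\X\setminus\X_u,\qquad\chi_u\ge2^{-d}\text{ on }\X_{3u}.
\]

Apply Lemma~\ref{lem:samp} in $\Pi_{(C_2+1)R}$ twice: to $\chi_\delta q$ with the parameters $(\ln^2R,\delta)$, and to $\chi_{\delta'}q$ with the parameters $(1,\delta')$. For large $K$ we have $\tau\ge C_0\ln^{2d}R$ in both cases, so the probabilities tend to one. By \eqref{eq:global}, the last integral in \eqref{eq:samp} is at most $\|q\|_n^2$. Therefore
\[
\int_{\X_{3\delta}}q^2dx\le e^{C_3\ln^2R}\|q\|_n^2\qquad\text{and}\qquad\int_{\X_{3\delta'}}q^2dx\le C\|q\|_n^2.
\]
Let $a=\cos3\delta$. Set $w(t)=1$ for $|t|\le\cos3\delta'$, $w(t)=e^{-C_3\ln^2R}$ for $\cos3\delta'<|t|\le a$, and $w(t)=0$ otherwise. The two bounds give the asserted inequality. Finally, $\Omega\le C(1+R\delta^2+\delta\ln^4R)\le CR\delta^2$, because $\delta\ge R^{-1/2}$.
\end{proof}

\subsection{Interpolation}

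For the lower bounds we have to cancel a given function at the sample points near a corner. It matters that the next lemma loses no logarithm in the exponent.

\begin{lem}[Interpolation at random points]\label{lem:interp}
Let $z_1,\dots,z_m$ be independent points in a cube $B$ with densities at most $M/|B|$. There is $C_*=C_*(d,M)\ge d$ such that the following holds with probability at least $1-1/m$. For every $y\in\mathbb R^m$ there is a polynomial $q$ with
\[
q(z_i)=y_i\ \ (i\le m),\qquad\deg q\le C_*m^{1/d},\qquad\|q\|_B\le e^{C_*m^{1/d}}\max_i|y_i|.
\]
\end{lem}

\begin{proof}
The proof is given in Appendix~\ref{app:interp}.
\end{proof}

\section{The Gaussian kernel}\label{sec:gauss}

Put $\kappa=\sigma/2$ and $\omega_\alpha=\kappa^{|\alpha|}/\alpha!$ for $\alpha\in\mathbb N_0^d$. The functions $\sqrt{\omega_\alpha}\,(2x)^\alpha e^{-\sigma|x|^2}$ form an orthonormal basis of $\Hk$ \cite[Section~4.4]{SC}. We always write $f=e^{-\sigma|x|^2}g$. By density it suffices to prove norm inequalities for polynomials $g$.

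For small $\lambda$ let
\[
r\coloneqq\frac{\ln\lambda^{-1}}{\ln\ln\lambda^{-1}}.
\]
Stirling's formula gives $\ln\omega_\alpha^{-1}=|\alpha|\ln|\alpha|+O(|\alpha|)$, and hence
\begin{equation}\label{eq:r}
\omega_\alpha\ge\lambda^{2/3}\ \text{ for }|\alpha|\le r/2,\qquad\sum_{|\alpha|>2r}(1+|\alpha|)^d\omega_\alpha\le\lambda.
\end{equation}

\subsection{Coefficient norms}

Expand $g=\sum_\alpha c_\alpha T_\alpha$ in products of Chebyshev polynomials and set
\[
|g|_\gamma^2\coloneqq\sum_\alpha c_\alpha^2\,\omega_\alpha^{-\gamma}.
\]
For a weight $w$ on $[-1,1]$, define $|g|_{w,\gamma}$ in the same way from products of the orthonormal polynomials of $w$. In particular, $|g|_{w,0}^2=\int g^2w^{\otimes d}dx$. For $\gamma>0$ the weight matters only through \eqref{eq:Omega}, and this separates $s<1/2$ from $s=1/2$.

\begin{lem}[Change of basis]\label{lem:basis}
Let $0<\gamma\le1$ and $\Omega=\Omega(w,a,R)<\infty$. Then
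\[
c\,|g|_{w,\gamma}\le|g|_\gamma\le e^{C\Omega}|g|_{w,\gamma}\qquad\text{for all }g\in\Pi_R.
\]
\end{lem}

\begin{proof}
The norms are tensor products, so let $d=1$. Suppose that a change of basis has entries $|t_{ij}|\le M2^{j-i}$ for $i\le j$ and $t_{ij}=0$ otherwise. In normalized coordinates its entries are bounded by
\[
|t_{ij}|(\omega_j/\omega_i)^{\gamma/2}\le M2^{j-i}\omega_{j-i}^{\gamma/2}.
\]
This is summable in $j-i$, so the change of basis has norm at most $CM$.

Let $q_j$ be the orthonormal polynomials of $w$. As $|\int T_jq_iw|\le\sqrt2$, the first inequality follows.

For the second we use Szeg\H o's classical argument. Let $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|=2$. The Green function of the complement of $[-a,a]$ is at most $\ln2+C(1-a)$ at $z$. The harmonic measure seen from $z$ has a density $\rho(t)\le C(a^2-t^2)^{-1/2}$. By subharmonicity,
\[
\ln|q_j(z)|\le j\ln2+Cj(1-a)+\frac12\int_{-a}^a\rho\ln\frac{q_j^2w}{\rho}\,dt+\frac12\int_{-a}^a\rho\ln\frac\rho w\,dt.
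\]
The first integral is nonpositive by Jensen's inequality, and the second is at most $C\Omega$. So $|q_j(z)|\le e^{C\Omega}2^j$ for $j\le R$. By Cauchy's estimate, the coefficient of $T_i$ in $q_j$ is at most $2e^{C\Omega}2^{j-i}$ in modulus.
\end{proof}

We use the Heinz--Kato inequality \cite{Kato} in the following form. Let $A_1$ and $A_2$ be bounded nonnegative operators on two Hilbert spaces, and let $S$ map the first space to the second. Then, for $0\le s\le1/2$,
\begin{equation}\label{eq:heinz}
\|Sf\|\le M\|f\|\text{ and }\|A_2^{1/2}Sf\|\le M\|A_1^{1/2}f\|\text{ for all }f\quad\Longrightarrow\quad\|A_2^sSf\|\le M\|A_1^sf\|.
\end{equation}
Let $\varphi_\ell$ be the $L^2(P)$-normalized eigenfunctions of $L_k$, and $\N_\infty(\lambda)=\sup_x\sum_\ell\frac{\mu_\ell}{\mu_\ell+\lambda}\varphi_\ell(x)^2$.

\begin{prop}[Power norms and eigenvalues]\label{prop:norms}
For $0\le s<1/2$ we have $\|L_k^sf\|_k\asymp|g|_{1-2s}$. The eigenvalue $\mu_\ell$ is comparable to the $\ell$th largest of the numbers $\omega_\alpha$. Moreover, for small $\lambda$ and all $\ell$,
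\begin{equation}\label{eq:N}
\N(\lambda)\asymp r^d,\qquad\N_\infty(\lambda)\asymp r^{2d},\qquad\|\varphi_\ell\|_\X\le C\ln^d(e/\mu_\ell).
\end{equation}
\end{prop}

\begin{proof}
In one variable, the coefficient of $T_{j-2l}$ in $(2x)^j$ and that of $(2x)^{j-2l}$ in $T_j$ are at most $2\binom jl$ in modulus. Further,
\[
\binom jl\Bigl(\frac{\omega_j}{\omega_{j-2l}}\Bigr)^{1/2}=\frac{\kappa^l}{l!}\prod_{i=1}^l\Bigl(\frac{j-l+i}{j-2l+i}\Bigr)^{1/2}\le\frac{\kappa^l}{l!}\binom{2l}{l}^{1/2}\le\frac{(2\kappa)^l}{l!}
\]
is summable in $l$. Hence $\|f\|_k\asymp|g|_1$. Let $\hat g_\alpha$ be the coefficients of $g$ in the orthonormal Legendre basis. Lemma~\ref{lem:basis} with $w=1$ and $a=1$ gives the first of the relations
\begin{equation}\label{eq:leg}
\|f\|_k^2\asymp\sum_\alpha\hat g_\alpha^2/\omega_\alpha,\qquad\|L_k^{1/2}f\|_k^2=\int f^2dP\asymp\sum_\alpha\hat g_\alpha^2,
\end{equation}
and the bounds on the density give the second. Applying \eqref{eq:heinz} in both directions, we get $\|L_k^sf\|_k^2\asymp\sum\hat g_\alpha^2\omega_\alpha^{2s-1}$. By Lemma~\ref{lem:basis} this is comparable to $|g|_{1-2s}^2$.

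The statement on the eigenvalues follows from \eqref{eq:leg} by the min-max principle, and \eqref{eq:r} then gives $\N(\lambda)\asymp r^d$. The square of the $j$th orthonormal Legendre polynomial has its maximum $j+\frac12$ at the point $1$. Thus
\[
\N_\infty(\lambda)=\sup_{x,f}\frac{f(x)^2}{\int f^2dP+\lambda\|f\|_k^2}\asymp\sum_\alpha\frac{\omega_\alpha}{\omega_\alpha+\lambda}\prod_i\Bigl(\alpha_i+\frac12\Bigr)\asymp r^{2d}.
\]
The last bound in \eqref{eq:N} follows, as in \cite{DP}, from $\varphi_\ell^2\le2\N_\infty(\mu_\ell)$.
\end{proof}

\begin{lem}[Eigenvalues near $\lambda$]\label{lem:M}
Let $s>1/2$ and let $\lambda$ be small. Then $c/r\le\lambda^{2s-1}\M_s(\lambda)\le\N(\lambda)$. If $d\ge2$, then
\[
\M_s(\lambda)\asymp\lambda^{1-2s}\,\frac{\N(\lambda)}{\ln\lambda^{-1}}.
\]
\end{lem}

\begin{proof}
The proof is given in Appendix~\ref{app:count}.
\end{proof}

\subsection{A wave along the diagonal}

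Let $N$ be a large multiple of $d$, let $\one=(1,\dots,1)$, and let $\bar x$ be the mean of the coordinates of $x$. With $\mathcal U=\{u\in\mathbb Z^d\colon\sum_iu_i=0,\ \|u\|_2\le4\sqrt N\}$ and $\varrho\ge1$ define
\begin{equation}\label{eq:wave}
g_0\coloneqq|\mathcal U|^{-1/2}\sum_{u\in\mathcal U}T_{2N\one+u},\qquad g_\varrho(x)\coloneqq T_N(\varrho\bar x)\,g_0(x).
\end{equation}
Orthogonality for the arcsine measure gives $\int g_0^2\,dP\le C$. We have $|g_\varrho|\le|g_0|$ except near the two corners $\pm\one$, where $\varrho|\bar x|>1$. Nevertheless the leading coefficients of $g_\varrho$ grow like $\varrho^N$. The point of the next lemma is that its two bounds match up to constants, with no power of $N$ between them.

\begin{lem}[Norms of the wave]\label{lem:wave}
Let $\alpha_*=(2N+N/d)\one$ and $\omega_*=\omega_{\alpha_*}$. For $0\le\gamma\le1$, the Chebyshev coefficients $c_\alpha$ of $g_\varrho$ satisfy
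\[
\sum_{|\alpha|=(2d+1)N}c_\alpha^2\,\omega_\alpha^{-\gamma}\ge c\,\varrho^{2N}\omega_*^{-\gamma}\qquad\text{and}\qquad|g_\varrho|_1^2\le C\varrho^{2N}\omega_*^{-1}.
\]
\end{lem}

\begin{proof}
Consider the polynomials
\[
H(\zeta)=|\mathcal U|^{-1/2}\sum_{u\in\mathcal U}\zeta^{2N\one+u},\qquad F(\zeta)=H(\zeta)\,T_N\Bigl(\frac\varrho{2d}\sum_i(\zeta_i+\zeta_i^{-1})\Bigr)
\]
on $\mathbb C^d$. Averaging $F(\zeta_1^{\pm1},\dots,\zeta_d^{\pm1})$ over all signs shows that $F=\sum c_\alpha\zeta^\alpha$.

The top homogeneous part of $F$ is $\frac12\varrho^NH(\zeta)(\frac1d\sum_i\zeta_i)^N$. Let $Z$ be a centered multinomial vector with $N$ trials and $d$ equally likely outcomes. For $\sum_iv_i=0$ we then have
\[
c_{\alpha_*+v}=\tfrac12\varrho^N|\mathcal U|^{-1/2}\Pr(v-Z\in\mathcal U).
\]
Since $\E\|Z\|_2^2\le N$, the probability is at least $3/4$ if $\|v\|_2\le2\sqrt N$. There are at least $c|\mathcal U|$ such lattice vectors $v$, and $\omega_{\alpha_*+v}\le\omega_*$. This proves the first bound.

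For the second, let $\zeta$ be random with density $(\kappa/\pi)^de^{-\kappa|\zeta|^2}$, so that $|g_\varrho|_1^2=\E|F(\zeta)|^2$. The monomials remain orthogonal on $\{\min_i|\zeta_i|\ge1\}$, and each has at least the share $e^{-\kappa d}$ of its squared norm there. On this set, the inequality $|T_N(y)|^2\le(4|y|^2+2)^N$ gives
\[
|F|^2\le\varrho^{2N}|H|^2\bigl(|\zeta|^2/d+5\bigr)^N.
\]
As $H$ is homogeneous of degree $2dN$, we have $\E|H|^2|\zeta|^{2j}=\kappa^{-j}(2dN+d)_j\E|H|^2$, where $(\cdot)_j$ is the rising factorial. The binomial theorem yields
\[
\E|F|^2\le e^{\kappa d}\varrho^{2N}\Bigl(1+\frac{5\kappa}{2N}\Bigr)^N\frac{(2dN+d)_N}{(d\kappa)^N}\,\E|H|^2.
\]
For $u\in\mathcal U$ we have $\ln\bigl((2N\one+u)!/(2N)!^d\bigr)=O(\|u\|_2^2/N)=O(1)$, so $\E|H|^2\le C(2N)!^d\kappa^{-2dN}$. Finally,
\[
\frac{(2dN+d)_N}{d^N}\le\prod_{l=1}^{N/d}(2N+l+1)^d\le2^d\,\frac{(2N+N/d)!^d}{(2N)!^d}.
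\]
Together these estimates give $\E|F|^2\le C\varrho^{2N}/\omega_*$.
\end{proof}

\section{Main results}\label{sec:main}

Throughout this section $\lambda=\lambda_n\to0$ is a deterministic positive sequence. All statements also hold along subsequences. We abbreviate $A=L_k+\lambda$ and $\hat A=L_k^D+\lambda$, so that $\|\hat A^{1/2}f\|_k^2=\|f\|_n^2+\lambda\|f\|_k^2$.

\begin{thm}[Sharp thresholds]\label{thm:main}
Let $s>0$ and $d\ge1$, and let $n_s$ be as in \eqref{eq:ns}. Then $Q_s$ is bounded in probability if and only if $n_s(\lambda)=O(n)$. If $n_s(\lambda)/n\to\infty$, then $Q_s\to\infty$ in probability. Explicitly, the condition for boundedness is
\begin{align*}
\ln\lambda^{-1}&=O\bigl(n^{2/(3d)}\ln n\bigr)&&\text{if }0<s<1/2,\\
\ln\lambda^{-1}&=O\bigl(n^{1/(2d)}\ln n\bigr)&&\text{if }s=1/2,\\
\lambda^{1-2s}&=O\bigl(n\,(\ln\ln n)^d(\ln n)^{1-d}\bigr)&&\text{if }s>1/2\text{ and }d\ge2.
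\end{align*}
\end{thm}

We derive this from three theorems, which also give the growth of $Q_s$ beyond the threshold. For $s\le1/2$ the growth is described by
\[
\xi_s\coloneqq\Bigl(\frac{\min\{\N(\lambda),n\}^{3/2}}{n}\Bigr)^{2/d}\quad(s<1/2),\qquad\xi_{1/2}\coloneqq\Bigl(\frac{\min\{\N(\lambda),n\}^{2}}{n}\Bigr)^{1/d}.
\]

\subsection{Upper bounds for small powers}

\begin{thm}[Upper bound]\label{thm:upper}
Assume that $\N(\lambda)=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. For $0<s<1/2$ we have $\ln Q_s\le C(1+\xi_s)$ with probability tending to one. Moreover, $\ln Q_{1/2}\le C\xi_{1/2}+O_P(1)$.
\end{thm}

\begin{proof}
Let $R=\lceil2r\rceil$, so that $R^d\asymp\N(\lambda)$. Let $g_R\in\Pi_R$ be the truncated Chebyshev series of $g$. By \eqref{eq:r} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
\|g-g_R\|_\X^2\le\lambda|g|_1^2\le C\lambda\|f\|_k^2,\qquad\text{and so}\qquad\|g_R\|_n\le C\|\hat A^{1/2}f\|_k.
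\end{equation}

For $s=1/2$, fix $t\ge1$ and apply Lemma~\ref{lem:samp} with $\delta=0$ and $\Lambda=C_0^{1/d}R^2n^{-1/d}+t$. This is admissible for large $n$. With probability at least $1-Ce^{-ct^d}$, all $f$ satisfy
\[
\|A^{1/2}f\|_k^2\le C\int_\X g_R^2\,dx+C\lambda\|f\|_k^2\le e^{C\Lambda}\|\hat A^{1/2}f\|_k^2.
\]

For $s<1/2$, put $\gamma=1-2s$ and work on the event of Proposition~\ref{prop:weight}. There $|g_R|_{w,0}\le C\|\hat A^{1/2}f\|_k$ by \eqref{eq:tail}. Lemma~\ref{lem:basis} gives $|g_R|_{w,1}\le C\|f\|_k$. Apply \eqref{eq:heinz} to the map $f\mapsto g_R$, with the norm $|\cdot|_{w,1}$ on $\Pi_R$ and with $A_2$ multiplying the coefficient of index $\alpha$ by $\omega_\alpha$. The result is $|g_R|_{w,\gamma}\le C\|\hat A^sf\|_k$. By Lemma~\ref{lem:basis} again,
\[
|g_R|_\gamma\le e^{C(1+\xi_s)}\|\hat A^sf\|_k.
\]
Further, $|g-g_R|_\gamma\le\lambda^s|g|_1$ by \eqref{eq:r}, and $\lambda^s\|f\|_k\le\|\hat A^sf\|_k$. The claim follows, because $\|A^sf\|_k\le C(|g|_\gamma+\lambda^s\|f\|_k)$ by Proposition~\ref{prop:norms}.
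\end{proof}

\begin{rem}[Eigenvalues of the kernel matrix]
Let $\hat\mu_\ell$ be the eigenvalues of $L_k^D$. The inequality $A^{2s}\preceq Q_s^2\hat A^{2s}$ gives $\hat\mu_\ell+\lambda\ge Q_s^{-1/s}\mu_\ell$. Take $s=1/4$ and $\lambda=\mu_{\lceil n^{2/3}\rceil}^2$, for which $\N(\lambda)\asymp n^{2/3}$. With probability tending to one, $\hat\mu_\ell\ge c\mu_\ell$ then holds for all $\ell\le n^{2/3}$. The same argument with $s=1/2$ cannot go beyond the order $n^{1/2}$.
\end{rem}

\subsection{Lower bounds for small powers}

\begin{thm}[Lower bound]\label{thm:lower}
Let $0<s\le1/2$ and $\xi_s\to\infty$. Then $\ln Q_s\ge c\,\xi_s$ with probability tending to one.
\end{thm}

\begin{proof}
\emph{The corner.} Let $N$ be the largest multiple of $d$ not exceeding $\min\{r/(4d+2),n^{1/d}\}$. With constants $K\ge1$ and $\epsilon>0$, chosen in this order, set
\[
h=\epsilon^2N^2n^{-2/d},\qquad\nu=\lfloor N\sqrt h\rfloor,\qquad J=\lfloor1/(2\sqrt h)\rfloor.
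\]
Then $h\le\epsilon^2$. For $s=1/2$ we have $\nu\asymp\xi_s$. For $s<1/2$ we have $Nh\asymp\xi_s$, and hence eventually $\nu\ge\sqrt N$. In both cases $\nu\to\infty$.

Let $t(x)=(1-\bar x)/2$ and $G(x)=G_{J,\nu}(\arcsin\sqrt{t(x)})$. This is a polynomial of degree at most $N/2$. By \eqref{eq:peak},
\begin{equation}\label{eq:G}
G\ge4^{-\nu}\ \text{ on }\{t\le h\},\qquad0\le G\le\min\{1,(16h/t)^\nu\}\ \text{ on }\X.
\end{equation}
The cube $B=[1-2dKh,1]^d$ contains $\{t\le Kh\}$. With probability tending to one it holds at most $m=\lceil Cn(Kh)^d\rceil$ sample points. Here $m\to\infty$ and $m^{1/d}\le CK\epsilon\nu$. Conditionally on their indices, these points are independent with density at most $C/|B|$. After adding independent points if necessary, Lemma~\ref{lem:interp} applies to them. Given $K$, we take $\epsilon\le1/4$ so small that $C_*m^{1/d}\le\nu/2$ and that $B$ and $-B$ are disjoint.

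\emph{The case $s=1/2$.} By counting dimensions, some polynomial $q\ne0$ of degree at most $dm^{1/d}\le\nu/2$ vanishes at the sample points in $B$. Normalize it by $\|q\|_{B_0}=1$, where $B_0=[1-2h,1]^d$, and take $g=Gq$. By \eqref{eq:remez} and \eqref{eq:G},
\[
\int_{B_0}g^2dx\ge c\,h^d(2^7d)^{-\nu}.
\]
For $t\ge h$, \eqref{eq:cheb} gives $q^2\le(4dt/h)^\nu$. So at all sample points $g^2$ is bounded by the deterministic function $\Phi$ that equals $(2^{10}dh/t)^\nu$ on $\{t\ge Kh\}$ and zero elsewhere. As $P(t\le u)\le Cu^d$, a dyadic summation gives
\[
\int\Phi\,dP\le C(Kh)^d(2^{10}d/K)^\nu.
\]
With $K=2^{20}d^2$, Markov's inequality yields $\|f\|_n^2\le O_P(1)\,8^{-\nu}\int f^2dP$. Since $\deg g\le r/2$, \eqref{eq:r} and \eqref{eq:leg} give $\lambda\|f\|_k^2\le C\lambda^{1/3}\int f^2dP$, and $\lambda^{1/3}\le8^{-\nu}$ because $\nu\le r$. Hence $2\ln Q_{1/2}\ge\nu\ln8-O_P(1)$.

\emph{The case $s<1/2$.} Take the wave \eqref{eq:wave} with $\varrho=1/(1-2h)$. Then $|g_\varrho|\le|g_0|$ on $\{h\le t\le1-h\}$, and
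\[
\|g_\varrho\|_\X\le|\mathcal U|^{1/2}T_N(\varrho)\le e^{C\nu}.
\]
By Lemma~\ref{lem:interp} there is a polynomial $q$ of degree at most $\nu$ that equals $g_\varrho/G$ at the sample points with $t<h$ and vanishes at the other sample points in $B$. It satisfies $\|q\|_B\le e^{C_1\nu}$, with $C_1$ independent of $K$ and $\epsilon$. On $\X\setminus B$, \eqref{eq:cheb} and \eqref{eq:G} give
\[
|Gq|\le\Bigl(\frac{16h}t\Bigr)^\nu\Bigl(\frac{4t}{Kh}\Bigr)^\nu e^{C_1\nu}=1\qquad\text{for }K=64e^{C_1}.
\]
Put $g_+=Gq$, construct $g_-$ in the same way at the corner $-\one$, and let
\[
g=g_\varrho-g_+-g_-.
\]
Every sample point now satisfies $|g(x_i)|\le|g_0(x_i)|+2$. Therefore $\|f\|_n=O_P(1)$.

The corrections have degree at most $N$ and are bounded by $e^{C_1\nu}$ on $\X$. By Parseval's identity, $|g_\pm|_1^2\le e^{N\ln N+O(N)}$. This is eventually smaller than $\omega_*^{-1}=e^{(2d+1)N\ln N+O(N)}$. The corrections also leave the coefficients of degree $(2d+1)N$ unchanged. With $\gamma=1-2s$, Lemma~\ref{lem:wave} and Proposition~\ref{prop:norms} thus give
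\[
\|f\|_k^2\le C\varrho^{2N}\omega_*^{-1}\qquad\text{and}\qquad\|A^sf\|_k^2\ge c\,\varrho^{2N}\omega_*^{-\gamma}.
\]
As $|\alpha_*|\le r/2$, \eqref{eq:r} shows that $\lambda\|f\|_k^2\le C\lambda^{1/3}\varrho^{2N}\to0$. Hence $\|\hat A^{1/2}f\|_k=O_P(1)$. H\"older's inequality for the spectral measure of $\hat A$ gives
\[
\|\hat A^sf\|_k^2\le\|f\|_k^{2\gamma}\,\|\hat A^{1/2}f\|_k^{4s}\le O_P(1)\,\varrho^{2N\gamma}\omega_*^{-\gamma}.
\]
The factors $\omega_*^{-\gamma}$ cancel in \eqref{eq:Q}. Since $\varrho\ge e^{2h}$, we obtain $\ln Q_s\ge4sNh-O_P(1)$.
\end{proof}

\subsection{Powers above one half}

For $s>1/2$ the obstruction is of a different kind. It is the empirical correlation between the first eigenfunction and those with eigenvalues near $\lambda$. Let $\psi_\ell=\sqrt{\mu_\ell}\,\varphi_\ell$, which is an orthonormal basis of $\Hk$.

\begin{thm}[Exact order for large powers]\label{thm:large}
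Let $s>1/2$ and $\ln\lambda^{-1}=O(\ln n)$. Then both $\|\hat A^{-s}A^s-I\|$ and $\|(\hat A^{-s}A^s-I)\psi_1\|_k$ are of exact order $\sqrt{\M_s(\lambda)/n}$ in probability. That is, their ratios to this quantity and the reciprocals of these ratios are $O_P(1)$.
\end{thm}

\begin{proof}
Put $a_i=\mu_i+\lambda$, $\Delta=L_k^D-L_k$ and $\Xi=A^{-1/2}\Delta A^{-1/2}$. In the basis $(\psi_i)$,
\[
\Delta_{ij}=\sqrt{\mu_i\mu_j}\Bigl(\frac1n\sum_{l=1}^n\varphi_i(x_l)\varphi_j(x_l)-\delta_{ij}\Bigr),\qquad\E\Delta_{ij}^2\le\frac{\mu_i\mu_j}n\int\varphi_i^2\varphi_j^2\,dP.
\]
So the Hilbert--Schmidt norm satisfies $\E\|\Xi\|_{HS}^2\le\N_\infty(\lambda)^2/n=n^{-1+o(1)}$. We may therefore assume that $\|\Xi\|\le1/2$, which implies $A\preceq2\hat A$.

\emph{Linearization.} For $x\ge\lambda$ we have $x^{-s}=\frac1{2\pi i}\int z^{-s}(z-x)^{-1}dz$ along the line $\operatorname{Re}z=\lambda/2$, oriented downwards. On this line $|z-x|\ge\max\{|z|,x/2\}$. The resolvents $S=(z-A)^{-1}$ and $\hat S=(z-\hat A)^{-1}$ hence satisfy
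\[
\|SA^{1/2}\|\le C|z|^{-1/2},\qquad\|A^{1/2}\hat SA^{1/2}\|\le4,\qquad\|A^{1/2}SA^s\|\le C.
\]
Insert $\hat S=S+S\Delta S+S\Delta\hat S\Delta S$ in the integral. Since $s>1/2$, this gives
\begin{equation}\label{eq:lin}
\|\hat A^{-s}A^s-I-V\|\le C\lambda^{1/2-s}\|\Xi\|^2,\qquad V_{ij}=\frac{a_i^{-s}-a_j^{-s}}{a_i-a_j}\,a_j^s\,\Delta_{ij},
\end{equation}
where the quotient is the derivative if $a_i=a_j$. By Lemma~\ref{lem:M}, the error in \eqref{eq:lin} is negligible compared with $\sqrt{\M_s(\lambda)/n}$. As $(1-u^s)/(1-u)\asymp1$ on $(0,1)$,
\[
|V_{ij}|\asymp a_i^{-s}a_j^{s-1}|\Delta_{ij}|\quad(a_i\le a_j),\qquad|V_{ij}|\le C|\Xi_{ij}|\quad(a_i\ge a_j).
\]

\emph{Upper bound.} Summing the second moments, we find
\[
\E\|V\|_{HS}^2\le\frac Cn\Bigl(\M_s(\lambda)\sum_j\mu_j^{\min\{1,2s-1\}}\|\varphi_j\|_\X^2+\N_\infty(\lambda)^2\Bigr)\le\frac{C\M_s(\lambda)}n.
\]
The series converges by Proposition~\ref{prop:norms}.

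\emph{Lower bound.} Let $w_i=\mu_ia_i^{-2s}$, $Z_i=n^{-1/2}\sum_l\varphi_1(x_l)\varphi_i(x_l)$ and $\mathcal I=\{i\ge2\colon\mu_i\ge\lambda^2\}$. Then
\[
\|V\psi_1\|_k^2\ge\frac cn\sum_{i\in\mathcal I}w_iZ_i^2.
\]
The weights outside $\mathcal I$ sum to at most $C+\lambda^{3/2-2s}\sum_i\mu_i^{1/4}$. By Lemma~\ref{lem:M}, eventually $\sum_{\mathcal I}w_i\ge\M_s(\lambda)/2$.

The kernel is positive, so we may take $\varphi_1\ge0$, and then $\varphi_1=L_k\varphi_1/\mu_1\ge c$ on $\X$. For $i\in\mathcal I$, the summands of $Z_i$ are thus centered with variance at least $c$. Their third absolute moments are $O(\ln^dn)$ by \eqref{eq:N}. For fixed $\eta>0$, the Berry--Esseen theorem gives $\Pr(|Z_i|\le\eta)\le C\eta+o(1)$, uniformly in $\mathcal I$. By Markov's inequality, with probability at least $1-2C\eta-o(1)$, the indices with $|Z_i|>\eta$ carry half of the weight of $\mathcal I$. On this event $\|V\psi_1\|_k^2\ge c\eta^2\M_s(\lambda)/n$.
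\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n_s(\lambda)=O(n)$. For $s\le1/2$, Theorem~\ref{thm:upper} applies with $\xi_s=O(1)$. For $s>1/2$, Lemma~\ref{lem:M} gives $\ln\lambda^{-1}=O(\ln n)$, so Theorem~\ref{thm:large} applies. In both cases $Q_s=O_P(1)$.

Now let $n_s(\lambda)/n\to\infty$. For $s\le1/2$, Theorem~\ref{thm:lower} shows that $Q_s\to\infty$. For $s>1/2$, Theorem~\ref{thm:large} covers the indices $n$ with $\lambda\ge\lambda'\coloneqq n^{-2/(2s-1)}$. For the other indices,
\[
Q_s\ge\mu_1^s\|(L_k^D+\lambda)^{-s}\psi_1\|_k\ge\mu_1^s\|(L_k^D+\lambda')^{-s}\psi_1\|_k,
\]
which tends to infinity by Theorem~\ref{thm:large} at $\lambda'$. Passing to a subsequence shows that $n_s(\lambda)=O(n)$ is necessary for boundedness. The explicit conditions follow from \eqref{eq:N} and Lemma~\ref{lem:M}.
\end{proof}

\begin{rem}[The case $s=1$]
The hypothesis of \cite[Proposition~4.1]{DP} requires $n$ to exceed a multiple of $\N_\infty(\lambda)\ln\N(\lambda)$. It holds for $\lambda=n^{-\beta}$, every $\beta>0$ and large $n$. By Theorem~\ref{thm:large}, however, $Q_1=n^{(\beta-1)/2+o(1)}$ in probability for $\beta>1$. For $\beta=1$ and $d\ge2$, $Q_1$ is of order $(\ln n)^{(d-1)/2}(\ln\ln n)^{-d/2}$ and still diverges.

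The proof in \cite[Appendix~C]{DP} applies a Bernstein inequality for self-adjoint operators to $f\mapsto f(x)A^{-1}k(x,\cdot)$, which is not self-adjoint. The leverage bounds the trace of this operator, but not its norm. The case $s=1/2$ of Theorem~\ref{thm:main} is a valid substitute on a larger range of $\lambda$.
\end{rem}

\section{Summary}\label{sec:sum}

For the Gaussian kernel of fixed width on a cube, the sample size needed to control $(L_k+\lambda)^s$ by its empirical version has three regimes. It is a power of $1/\lambda$ up to logarithms for $s>1/2$, the square of the effective dimension for $s=1/2$, and the power $3/2$ of the effective dimension for $s<1/2$. Each threshold is sharp up to a constant factor. For $s\le1/2$, $\ln Q_s$ is of exact order $\xi_s$ beyond the threshold, as long as $\N(\lambda)\le n^{1-\varepsilon}$. We have not determined the leading constants.

\appendix

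\section{Interpolation at random points}\label{app:interp}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
We first show that in every subset of the points, half of the points have a Lagrange polynomial of moderate size. We then iterate.

For a nonempty index set $I$, choose a polynomial $q_I$ of degree at most $d|I|^{1/d}$ with $\|q_I\|_B=1$ that vanishes at all $z_i$, $i\in I$. It exists by counting dimensions, and it can be chosen as a measurable function of these points. Put $q_\emptyset=1$. If $i\notin I$ and $b\ge\max\{1,\deg q_I\}$, then \eqref{eq:remez} gives
\begin{equation}\label{eq:mom}
\E\bigl[\,|q_I(z_i)|^{-1/(2b)}\bigm|(z_l)_{l\in I}\bigr]\le C.
\end{equation}

Fix an index set $S$ with $j\ge2$ elements. Split it into a left and a right block whose sizes differ by at most one, and repeat this within each block for $\lceil\log_2j\rceil$ levels in total. The blocks of level $l$ have at most $2^{1-l}j$ elements. For $i\in S$ let $I_l(i)$ be the sibling, possibly empty, of the block of level $l$ that contains $i$. Define
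\[
v_i^S=\prod_lq_{I_l(i)},\qquad b_l=d\,(2^{1-l}j)^{1/d},\qquad b=\sum_lb_l\le Cj^{1/d}.
\]
The polynomial $v_i^S$ has degree at most $b$, is bounded by $1$ on $B$, and vanishes at the other points of $S$.

Let $Y_l=-b_l^{-1}\sum_{i\in S}\ln|q_{I_l(i)}(z_i)|$. Given the points in the right blocks of level $l$, the terms from the left blocks are independent, and conversely. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, $\E e^{Y_l/4}\le C^j$. By convexity the same bound holds for
\[
Y_S=\sum_l\frac{b_l}bY_l=-\frac1b\sum_{i\in S}\ln|v_i^S(z_i)|.
\]
There are at most $(em/j)^j$ sets of size $j$. For a large constant $K$, Markov's inequality shows that some of them has $Y_S>Kj\ln(em/j)$ with probability at most $(em/j)^{-2j}\le m^{-2}$. So with probability at least $1-1/m$, every set $S$ has a subset $S'$ with $|S'|\ge|S|/2$ and
\[
|v_i^S(z_i)|\ge\exp\Bigl(-C|S|^{1/d}\ln\frac{em}{|S|}\Bigr),\qquad i\in S'.
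\]
For a singleton take $v_i^S=1$ and $S'=S$.

Put $S_0=\{1,\dots,m\}$ and $S_{l+1}=S_l\setminus S_l'$, so that $|S_l|\le2^{-l}m$. If $q$ interpolates the data on $S_{l+1}$, then
\[
q+\sum_{i\in S_l'}\bigl(y_i-q(z_i)\bigr)\frac{v_i^{S_l}}{v_i^{S_l}(z_i)}
\]
interpolates them on $S_l$. With $j=|S_l|$, this step increases $\max\{\|q\|_B,\max_i|y_i|\}$ by a factor of at most
\[
1+2j\exp\Bigl(Cj^{1/d}\ln\frac{em}j\Bigr)\le\exp\bigl(Cm^{1/d}2^{-l/(2d)}\bigr).
\]
Start with $q=0$ on the empty set and proceed to $S_0$. The exponents sum to at most $Cm^{1/d}$, and the degree never exceeds $Cm^{1/d}$.
\end{proof}

\section{Counting eigenvalues}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
The bound $\lambda^{2s-1}\M_s(\lambda)\le\N(\lambda)$ holds term by term. Let $L=\ln\lambda^{-1}$ and $e(\alpha)=\ln\omega_\alpha^{-1}$. By Proposition~\ref{prop:norms},
\begin{equation}\label{eq:window}
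\lambda^{2s-1}\M_s(\lambda)\asymp\sum_\alpha\phi\bigl(e(\alpha)-L\bigr),\qquad\phi(v)=\frac{e^{-v}}{(1+e^{-v})^{2s}}\le e^{-c|v|}.
\end{equation}
Along a coordinate axis, consecutive values of $\omega_\alpha$ have the ratio $\kappa/(j+1)$. So one of them lies in $[c\lambda/r,\lambda]$, which gives the lower bound $c/r$.

For $d\ge2$ let $W(L)$ be the number of $\alpha$ with $|e(\alpha)-L|\le2$. It suffices to show that
\begin{equation}\label{eq:W}
W(L)\asymp r^{d-1}/\ln r\qquad\text{for large }L,\text{ where }r=L/\ln L.
\end{equation}
Indeed, this implies $W(L+v)\le C(1+|v|)^dW(L)$ for all real $v$. The sum in \eqref{eq:window} is then comparable to $W(L)\asymp\N(\lambda)/L$.

Let $d=2$. By symmetry it suffices to consider $e_j(u)=e(\lceil j/2\rceil+u,\lfloor j/2\rfloor-u)$ for integers $0\le u\le j/2$. Only layers with $j\sim r$ contribute. The increments
\[
e_j(u+1)-e_j(u)=\ln\frac{\lceil j/2\rceil+u+1}{\lfloor j/2\rfloor-u}
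\]
are at least $c(u+1)/r$, and they are less than $2$ for $u\le j/4$. Moreover,
\[
e_j(u)-e_j(0)\asymp u^2/r,\qquad e_{j+1}(0)-e_j(0)\asymp\ln r.
\]
Let $j_0$ be the last layer with $e_{j_0}(0)\le L+2$. By the lower bound on the increments it contributes $O(\sqrt r)$ points.

For $j=j_0-i$ with $i\ge1$ we have $L-e_j(0)\asymp i\ln r$. If $i\le cr/\ln r$, the values $e_j(u)$ with $u\le j/4$ pass $L$ in steps smaller than $2$, so the layer contributes at least one point. If $i\ge Cr/\ln r$, it contributes none. In general, contributing points have $u\asymp\sqrt{ir\ln r}$, so there are at most $C(1+\sqrt{r/(i\ln r)})$ of them. Summation over $i$ gives $W(L)\asymp r/\ln r$.

For $d>2$, fix $\alpha_3,\dots,\alpha_d$ and apply the planar count at the remaining level, which is at most $L+C$. Only $O(r^{d-2})$ choices contribute, and for at least $cr^{d-2}$ of them the remaining level exceeds $L/2$. This proves \eqref{eq:W}.
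\end{proof}

\end{document}
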